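# How Wide Must a Shallow Network Be to Memorize Robustly?

Claude

*Autonomous unpublished manuscript*

## Abstract

A network memorizes a dataset robustly if it reproduces each label on a whole ball around the corresponding point. Deep ReLU networks of polynomial size can always do this. For one hidden layer, the best lower bounds on the width have been linear in the number $N$ of points. We determine the worst-case width for $\ell_\infty$ balls and any fixed output tolerance. Let $\rho$ be the radius of the balls divided by half the distance between the classes. If $\frac1{2k+1}<\rho<\frac1{2k-1}$ for an integer $k\ge1$, then the width is
$$\exp\big(\tilde\Theta(N^{1/(2k)})\big),$$
where $\tilde\Theta$ hides powers of $\log N$. Every constant ratio therefore forces stretched-exponential width, and the exponent jumps exactly at $\rho=\frac13,\frac15,\frac17,\dots$. Quasi-polynomial width suffices if and only if $\rho=O(\log\log N/\log N)$. The lower bound allows arbitrary real weights. The upper bound does not depend on the dimension or the diameter of the data.

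## 1 Introduction

One hidden layer with $O(N)$ units can fit any $N$ labeled points (see, e.g., Baum, 1988). Such a fit may change drastically under a small perturbation of the input. This has led to the study of *robust memorization*, in which the network must return the label on a ball around every point (Li et al., 2022; Yu et al., 2024; Egosi et al., 2025; Kim et al., 2025).

These works show that polynomially many parameters suffice, but their constructions use several layers, often a number that grows with $N$. They leave the case of one hidden layer open. For $\ell_\infty$ balls, the strongest lower bound we know is due to Kim et al. (2025): in dimension $d$, the first layer needs $\min\{N-1,d\}$ units when $\rho>1/2$, and $\rho^2\min\{N-1,d\}$ units in general. This leaves room for a shallow robust memorizer of linear width.

**Our Contributions.** We find the worst-case width of a shallow ReLU network that fits all labels on all balls to within a fixed tolerance.

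- For $\rho>\frac1{2k+1}$, we construct datasets that require width $\exp(\Omega(N^{1/(2k)}))$, whatever the size of the weights.
- For $\rho<\frac1{2k-1}$, we prove that width $\exp(O(N^{1/(2k)}\log^5N))$ suffices for every dataset. The exponent is thus $\frac12$ on $(\frac13,1)$, $\frac14$ on $(\frac15,\frac13)$, $\frac16$ on $(\frac17,\frac15)$, and so on.
- When $\rho$ decreases with $N$, we locate the transition to quasi-polynomial width at $\rho\asymp\log\log N/\log N$.

## 2 Preliminaries and problem setting

**Notation.** The cube of radius $r$ (side $2r$) around $x$ is $Q(x,r)=\{z:\|z-x\|_\infty\le r\}$. The nearest-point map onto a closed interval $I$ is $\operatorname{clip}_I$. A signed measure $\nu$ has total variation $\|\nu\|$ and Fourier transform $\hat\nu(\omega)=\int e^{\mathrm i\omega^\top z}d\nu(z)$. Throughout, $N\ge2$.

**Network model.** A shallow network of width $m$ is a function
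$$f(z)=A(z)+\sum_{l=1}^m c_l\,[w_l^\top z+\beta_l]_+ ,$$
where $A$ is affine and all parameters are arbitrary real numbers.

**The memorization problem.** A dataset of pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ is *separated* if $\|x_i-x_j\|_\infty\ge2$ whenever $y_i\ne y_j$. With this scaling, the radius $\rho$ is the robustness ratio of Kim et al. (2025), measured in $\ell_\infty$.

**Definition 1.** Let $\rho,\varepsilon\in(0,1)$. A function $f$ **$(\rho,\varepsilon)$-memorizes** a dataset if $|f-y_i|\le\varepsilon$ on $Q(x_i,\rho)$ for every $i$. We write $W(N,\rho,\varepsilon)$ for the least $m$ such that every separated dataset of at most $N$ points, in any dimension, is $(\rho,\varepsilon)$-memorized by a shallow network of width $m$.

## 3 Basic properties of robust memorizers

**Comparison coordinates.** Assume that both labels occur. Index the positive points by $a$ (rows) and the negative points by $b$ (columns). For each pair, choose a coordinate $j$ with $|x_a(j)-x_b(j)|\ge2$, and set
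$$t_{ab}(z)=\operatorname{sign}\big(x_a(j)-x_b(j)\big)\Big(z(j)-\tfrac{x_a(j)+x_b(j)}2\Big).$$
The affine map $t$ sends $Q(x_i,\rho)$ into $Q(t(x_i),\rho)$. Moreover, for all $a$ and $b$,
$$t_{ab}\ge1-\rho\ \text{ on }Q(t(x_a),\rho),\qquad t_{ab}\le-(1-\rho)\ \text{ on }Q(t(x_b),\rho).\tag{1}$$
In particular, three hidden layers with $O(N^2)$ units memorize exactly, by computing
$$1-2\Big[1-\sum_a\Big[1-\sum_b\big[1-\tfrac{t_{ab}}{1-\rho}\big]_+\Big]_+\Big]_+ .$$

**Why a tolerance is needed.** The usual definition has $\varepsilon=0$. As observed by Zeno et al. (2023), if a shallow network is constant on a ball, then no unit boundary enters that ball once redundant units are merged. On the dataset of Section 4, this excludes exact memorization at every width. Allowing $\varepsilon>0$ makes the width finite and only strengthens the lower bound.

**A Fourier norm.** Both bounds use a variant of the norm of Barron (1993). For a function $F$ on $U\subset\mathbb R^d$, let
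$$\|F\|_U=\inf\Big\{\int(1+\|\omega\|_1)^{1/4}\,d|\mu|(\omega)\ :\ F(z)=\int e^{\mathrm i\omega^\top z}d\mu(\omega)\text{ on }U\Big\},$$
where $\mu$ ranges over complex measures. We have $\|1\|_U\le1$, and convolving measures gives $\|FG\|_U\le\|F\|_U\|G\|_U$.

**Lemma 1.** Let $h:\mathbb R\to[-1,1]$ be $L$-Lipschitz with $L\ge1$, and let $\|w\|_2=1$. If $M$ intervals of length $2$ cover $w^\top U$, then $\|h(w^\top\cdot)\|_U=O(L\sqrt M\,\|w\|_1^{1/4})$.

**Lemma 2.** Let $U\subset\mathbb R^d$ be a union of $N$ cubes of radius at most $1$. Let $F$ be real with $\|F\|_U<B$, where $B\ge1$. Then a shallow network of width $(2BNd/\varepsilon)^{O(1)}$ is within $\varepsilon$ of $F$ on $U$.

Appendix A proves both lemmas by standard arguments.

## 4 Lower bound on the width — arbitrary weights

**Theorem 1.** Let $k\ge1$ be an integer, let $\frac1{2k+1}<\rho<1$, and set $r=\frac14\big(\rho-\frac1{2k+1}\big)$. Then
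$$\log\big(W(N,\rho,\varepsilon)+2\big)\ \ge\ c_\varepsilon\,(r/k)^{3/2}N^{1/(2k)}-C_\varepsilon\log(N/r),$$
where $c_\varepsilon,C_\varepsilon>0$ depend only on $\varepsilon$.

The proofs for this section are in Appendix B. They rest on extrapolation. A polynomial of degree much less than $\sqrt n$ that is close to $1$ at every nonzero point of $\{0,1\}^n$ must also be close to $1$ at the origin (Nisan and Szegedy, 1994). We show that narrow networks behave in the same way on average. The label of a suitable family of cubes therefore spreads by almost one side length beyond them.

Arranging the cubes along a tree repeats this step $k$ times. Each label then travels almost $(2k+1)\rho$ from its data points, and the two labels collide once $(2k+1)\rho>1$.

### 4.1 The hard dataset

Set
$$g=\tfrac2{2k+1},\qquad\sigma=\tfrac r{3k},\qquad J=\lceil18/\sigma^2\rceil ,$$
so that $\rho=g/2+4r$. For an integer $n\ge1$, take the rooted tree of depth $k$ in which the children of each internal node are indexed by $[n]\times[J]$. Let $\Lambda$ be its set of leaves. Let $\ell(a,a')\in\{0,\dots,k\}$ be the depth of the last common ancestor of two leaves.

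We work in $\mathbb R^{\Lambda\times\Lambda}$, so $d=|\Lambda|^2$. For $a,b\in\Lambda$, define
$$x_a^+(a',b')=g\big(\ell(a,a')+\tfrac12\big),\qquad x_b^-(a',b')=-g\big(\ell(b,b')+\tfrac12\big).$$
The entries of $x_a^+$ lie in $(0,1]$ and equal $1$ in row $a$. The entries of $x_b^-$ lie in $[-1,0)$ and equal $-1$ in column $b$.

Let $\mathbf 1$ be the all-ones matrix. Place $\lceil1/r\rceil+1$ equally spaced positive points on each segment $[x_a^+,\mathbf 1]$, including its endpoints. Place negative points in the same way on each segment $[x_b^-,-\mathbf 1]$. Entry $(a,b)$ shows that this dataset is separated. It has at most $4(nJ)^k/r$ points.

Let $K_+$ be the union of the positive segments, thickened by $Q(0,g/2+2r)$. Define $K_-$ likewise, and put $K=K_+\cup K_-\subset[-2,2]^d$. The data cubes with label $\pm1$ cover $K_\pm+Q(0,r)$.

**Lemma 3.** Every hyperplane that meets $\operatorname{conv}K$ also meets $K$.

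An exact shallow memorizer would therefore be affine on $\operatorname{conv}K$. This is impossible, since it equals $1$ on one cube and $-1$ on another.

### 4.2 Two measures that no frequency distinguishes

**Proposition 1.** Let $\tau\in(0,1]$ and $D=\lfloor\sqrt{\tau n}/2\rfloor$. There are signed measures $\psi_\pm$ supported on $K_\pm$ such that
$$\sup_\omega|\hat\psi_+(\omega)-\hat\psi_-(\omega)|\le2k(1+\tau)^k2^{-D}.$$
Each is the convolution of the uniform distribution on $Q(0,r)$ with a signed measure of total mass $1$ and total variation at most $(1+\tau)^k$.

### 4.3 Bounded outputs control the weights

Proposition 1 rules out functions of small Fourier norm. A narrow network may still contain huge, nearly cancelling units. We handle these with a quantitative version of the fact that distinct unit boundaries cannot cancel inside a ball.

**Proposition 2.** Let $d\ge2$ and $0<r\le1$. Let $K\subset[-2,2]^d$ be a compact union of cubes of radius at least $r$ that satisfies the conclusion of Lemma 3. Let $f$ be a shallow network of width $m\ge1$ with $|f|\le2$ on $K+Q(0,r)$. There is $P=(2md/r)^{O(1)}$ such that, for every $\theta\in(0,1/P]$, some function $F$ satisfies:

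1. $\|F\|_K\le P/\theta^2$;
2. $|F|\le P$ on $K$;
3. $F=f$ on $K$, outside at most $m$ slabs of width at most $P\theta$.

## 5 Low degree on single cubes leads to a matching upper bound

**Theorem 2.** Let $k\ge1$ be an integer, and suppose that $\delta:=\frac{1-(2k-1)\rho}{3k}\ge\frac1N$. Then
$$W(N,\rho,\varepsilon)\le\exp\big(C_\varepsilon N^{1/(2k)}\log^5N\big).$$

The proofs for this section are in Appendix C. We build a function that fits the labels and is cheap to approximate on *every* cube of side slightly above $2\rho$. We then glue the local approximations together.

We work in the comparison coordinates $t\in\mathbb R^{d'}$, where $d'\le N^2$. Set
$$U=\bigcup_iQ(t(x_i),\rho),\qquad s=2\rho+2\delta,\qquad R=N^{1/k}.$$
Implicit constants in this section and in Appendix C may depend on $\varepsilon$.

### 5.1 An elimination game

Define the ramps
$$\varphi_l(x)=\operatorname{clip}_{[0,1]}\Big(\frac{x-(l-1)(s+\delta)}\delta\Big),\qquad l=1,\dots,k.$$
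All of them vanish for $x\le0$. All equal $1$ for $x\ge1-\rho$, because $(k-1)(s+\delta)+\delta\le1-\rho$.

Given a set $\mathcal A$ of rows and a set $\mathcal B$ of columns, define the weights
$$p_a=\sum_{l=1}^kR^{l-k}\prod_{b\in\mathcal B}\varphi_l(t_{ab}),\qquad q_b=\sum_{l=1}^kR^{l-k}\prod_{a\in\mathcal A}\varphi_l(-t_{ab}),$$
with totals $Z_+=\sum_ap_a$ and $Z_-=\sum_bq_b$.

The game starts with $\mathcal A=\mathcal B=\emptyset$. In each round it draws row $a$ with probability $p_a/(1+Z_+)$, and no row with probability $1/(1+Z_+)$. It independently draws at most one column in the same way. It then adds the draws to $\mathcal A$ and $\mathcal B$.

Let $\kappa=\varepsilon/12$, and play $H=\lceil2\kappa^{-2}\log(N^4/\kappa^3)\rceil$ rounds. Using the final totals, define
$$\Phi(t)=\mathbb E\Big[\frac\kappa{\kappa+Z_-}-\frac\kappa{\kappa+Z_+}\Big].$$

**Lemma 4.** For every $i$, we have $|\Phi-y_i|\le\varepsilon/3$ on $Q(t(x_i),\rho)$.

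### 5.2 From one cube to many

A *clipping map* $\pi$ clips each coordinate to a closed interval, which may be unbounded or a single point. Clipping maps are closed under composition. Define
$$\|F\|_*=\sup_\pi\|F\circ\pi\|_U.$$
This norm is submultiplicative, dominates $\|F\|_U$, and satisfies $\|F\circ\pi\|_*\le\|F\|_*$. By Lemma 1, every $[0,1]$-valued, $1/\delta$-Lipschitz function of one coordinate has norm at most $L_0$, for some $1\le L_0=N^{O(1)}$.

**Lemma 5.** Let $\eta=\exp(-O(\log^2N))$. For every cube $Q$ of side $s$, there is a function $G$ with $|\Phi-G|\le\eta$ on $Q$ and $\|G\|_*\le\exp(O(\sqrt R\log^5N))$.

**Proposition 3.** Let $\Phi:\mathbb R^{d'}\to\mathbb R$ be any function. Suppose that on every cube of side $s$ it is within $\eta$ of some $G$ with $\|G\|_*\le B$. If $N<2^j$, then there is a function $F$ with
$$|\Phi-F|\le\eta(5d')^j\ \text{ on }U,\qquad\|F\|_*\le B(5d'L_0)^j.$$

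Gluing thus costs only a quasi-polynomial factor, however the cubes overlap.

### 5.3 The exponent as a function of the ratio

Theorems 1 and 2 give our main result.

**Corollary 1.** Fix $\varepsilon\in(0,1)$, an integer $k\ge1$, and $\rho\in\big(\frac1{2k+1},\frac1{2k-1}\big)$. There are $c,C>0$ such that, for all large $N$,
$$\exp\big(cN^{1/(2k)}\big)\le W(N,\rho,\varepsilon)\le\exp\big(CN^{1/(2k)}\log^5N\big).$$

Both theorems are uniform in $k$, so they also cover ratios that vary with $N$.

**Corollary 2.** Fix $\varepsilon\in(0,1)$. Then $W(N,\rho_N,\varepsilon)\le\exp(\log^{O(1)}N)$ for large $N$ if and only if $\rho_N=O(\log\log N/\log N)$.

## 6 Related works

Li et al. (2022) and Yu et al. (2024) constructed robust memorizers of polynomial size. Yu et al. also proved that width $d$ is necessary at the optimal $\ell_\infty$ radius. Egosi et al. (2025) related the width of deep networks to the attainable radius, and Kim et al. (2025) bounded the parameter count as a function of $\rho$. The law of robustness (Bubeck et al., 2021) concerns Lipschitz constants on random data. Shmalo (2026) proved it, up to a logarithm, for shallow ReLU networks with arbitrary weights. The lower bounds in all these works are polynomial.

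Exponential lower bounds for one hidden layer are known from depth separations (Eldan and Shamir, 2016; Daniely, 2017; Safran et al., 2024; Safran, 2026). They use heavy-tailed or exponentially spread distributions, or they restrict the weights. They also measure hardness by the dimension. For example, the hard distribution of Safran et al. (2024) has exponentially many components. Our bound is stretched-exponential in the number of balls itself.

Several of our tools have earlier sources. Lemma 6 is a dual form of the degree bound for OR (Nisan and Szegedy, 1994), and uses the symmetrization of Minsky and Papert (1969). Hiding each Boolean variable in a block to lift a dual polynomial is the idea behind the pattern matrix method (Sherstov, 2011). The exact counterpart of Proposition 2 is the observation of Zeno et al. (2023) recalled in Section 3. Our game resembles randomized fictitious play (Grigoriadis and Khachiyan, 1995) and the elimination argument of Cai (2007). Recursion on single coordinates, as in Proposition 3, appears in $\ell_\infty$ nearest-neighbor search (Indyk, 2001).

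## 7 Discussions

**Conclusions.** Three hidden layers memorize robustly with $O(N^2)$ units at every ratio below $1$. One hidden layer needs stretched-exponential width at every constant ratio. The exponent is set by an integer: the number of cube sides that a label must travel beyond its own cubes to reach the midpoint between the classes.

**Limitations.** Our bounds on $\log W$ differ by a factor $O(\log^5N)$. At the jump points $\rho=1/(2k+1)$, monotonicity only places the exponent between its two neighboring values. The lower bound is a worst-case statement, and uses dimension of order $N^2$ and overlapping balls within each class. It concerns label values, as does the usual definition of robust memorization, and does not apply to signs alone. Indeed, for $\rho<1/2$ the small network $\sum_e([z_e-\rho]_+-[-z_e-\rho]_+)$ has the correct sign on our hard dataset. We have not treated Euclidean balls or smooth activations.

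## A Proofs of Results in Section 3

*Proof of Lemma 1.* Let $h_0(x)=h(x)[1-\operatorname{dist}(x,w^\top U)]_+$. This function agrees with $h$ on $w^\top U$, is $(L+1)$-Lipschitz, and has support of measure at most $4M$. Since $\int(1+|\xi|)^{-3/2}d\xi<\infty$, Cauchy–Schwarz and Plancherel give
$$\int(1+|\xi|)^{1/4}|\hat h_0(\xi)|\,d\xi=O(\|h_0\|_2+\|h_0'\|_2)=O(L\sqrt M).$$
Apply Fourier inversion, and use $1+\|\xi w\|_1\le\|w\|_1(1+|\xi|)$. ∎

*Proof of Lemma 2.* Take a representing measure of weighted mass at most $B$. Discarding the frequencies with $\|\omega\|_1>\Omega:=(4B/\varepsilon)^4$ changes the function by at most $\varepsilon/4$. The real part of the remainder is $B'\,\mathbb E\cos(\omega^\top z+\phi)$, for some $B'\le B$ and a random pair $(\omega,\phi)$.

This expectation and all its sample averages are $B\Omega$-Lipschitz in $\ell_\infty$. The set $U$ has an $\varepsilon/(8B\Omega)$-net of size at most $N\cdot O(B\Omega/\varepsilon)^d$. By Hoeffding's inequality and a union bound, some average of $(2BNd/\varepsilon)^{O(1)}$ samples has error at most $\varepsilon/4$ on the net. Its error on $U$ is then at most $\varepsilon/2$.

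On $U$, the argument of each cosine ranges over $N$ intervals of length at most $2\Omega$. Replace the cosine by a piecewise linear interpolant with $O(N\Omega B/\varepsilon)$ breakpoints and error at most $\varepsilon/(4B)$ on those intervals. Each breakpoint takes one unit, and the total error is at most $\varepsilon$. ∎

## B Proofs of Results in Section 4

### B.1 Proof of Lemma 3

Each of $K_+$ and $K_-$ is connected, because its segments share an endpoint. Every entry of the average of the points $x_a^+$ equals
$$g\Big(\tfrac12+\sum_{i=1}^k(nJ)^{-i}\Big)\le\tfrac g2+\tfrac2J\le\tfrac g2+2r.$$
Hence $0\in\operatorname{conv}K_+$, and likewise $0\in\operatorname{conv}K_-$.

If a hyperplane misses $K$, then each of $K_\pm$ lies in one of its open halfspaces. In both cases this is the halfspace containing $0$. So the hyperplane misses $\operatorname{conv}K$. ∎

### B.2 Proof of Proposition 1

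Two lemmas describe a single extrapolation step.

**Lemma 6.** There are real numbers $\gamma_u$, indexed by $u\in\{0,1\}^n\setminus\{0\}$, such that $\sum_u|\gamma_u|\le1+\tau$ and $p(0)=\sum_u\gamma_up(u)$ for every polynomial $p$ of degree at most $D$. In particular, $\sum_u\gamma_u=1$.

*Proof.* Let $p$ be real, with $|p|\le1$ at the nonzero Boolean points. Its average over the points of Hamming weight $x$ is a polynomial $q(x)$ of degree at most $D$. We have $q(0)=p(0)$, and $|q|\le1$ on $\{1,\dots,n\}$.

Let $S=\max_{[0,n]}|q|$. Markov's inequality for polynomials gives $|q'|\le2D^2S/n\le\tau S/2$ on $[0,n]$. Every point of $[0,n]$ is within $1$ of $\{1,\dots,n\}$. So $S\le1+\tau S/2$, and hence $S\le1+\tau$.

Thus $p\mapsto p(0)$ is a well-defined linear functional of the restriction of $p$ to the nonzero points. Its norm with respect to the supremum norm is at most $1+\tau$. Extend it by Hahn–Banach. ∎

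For $u\in\{0,1\}^n$, let $X_u\in\mathbb R^{[n]\times[J]}$ be the random vector whose $i$th block is $u_i(e_{j_i}-\frac1J\mathbf 1)$. Here $j_1,\dots,j_n$ are independent and uniform in $[J]$. Define
$$\lambda=\sum_{u\ne0}\gamma_u\operatorname{Law}(X_u).$$
Then $\lambda$ has total mass $1$ and $\|\lambda\|\le1+\tau$. Each of its atoms has all entries in $[-\frac1J,1-\frac1J]$, and at least one entry equal to $1-\frac1J$.

**Lemma 7.** Let $\mathcal U$ be the uniform distribution on $[-\sigma,\sigma]^{[n]\times[J]}$. For every $\omega$,
$$|\hat{\mathcal U}(\omega)|\,|\hat\lambda(\omega)-1|\le(1+\tau)2^{-D}.$$

*Proof.* Let $\bar\omega_i$ be the mean of block $i$ of $\omega$, and set
$$S_i=\sum_j\omega_{ij}^2,\qquad\phi_i=\prod_j\frac{\sin\sigma\omega_{ij}}{\sigma\omega_{ij}},\qquad\chi_i=\frac1J\sum_je^{\mathrm i(\omega_{ij}-\bar\omega_i)}.$$
The elementary inequality $(\sin x/x)^2\le(1+x^2/3)^{-1}$ gives $\phi_i^2\le(1+\sigma^2S_i/3)^{-1}$. The first-order Taylor terms in $\chi_i$ cancel, so $|\chi_i-1|\le\min\{2,S_i/(2J)\}$.

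Consider the polynomial
$$p(u)=\prod_i\phi_i\big(1+u_i(\chi_i-1)\big).$$
For complex $|u_i|\le2$ and $x=\min\{4,S_i/J\}$,
$$|1+u_i(\chi_i-1)|^2\le(1+x)^2\le1+6x\le1+\sigma^2S_i/3.$$
Hence $|p|\le1$ on the polydisc of radius $2$.

Fix a Boolean $u$, and apply Cauchy's estimate to $\zeta\mapsto p(\zeta u)$. The homogeneous part of $p$ of degree $j$ has modulus at most $2^{-j}$ at $u$. The truncation of $p$ at degree $D$ therefore has error at most $2^{-D}$ at $u$, and it is exact at $0$.

Lemma 6 now gives $|\sum_u\gamma_up(u)-p(0)|\le(1+\tau)2^{-D}$. Finally, $p(0)=\hat{\mathcal U}(\omega)$ and $\sum_u\gamma_up(u)=\hat{\mathcal U}(\omega)\hat\lambda(\omega)$. ∎

*Proof of Proposition 1.* For a node $v$, let $\mathbf 1_v\in\mathbb R^\Lambda$ be the indicator of the leaves in its subtree. Let $\nu_0$ be the law of $\sum_{v\ne\text{root}}\zeta_v\mathbf 1_v$, where the $\zeta_v$ are independent and uniform on $[-\sigma,\sigma]$. It is supported on $Q(0,k\sigma)$.

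For $i=0,\dots,k$, we define a finitely supported signed measure on pairs $(v,x)$, where $v$ has depth $i$ and $x\in\mathbb R^\Lambda$. Start with unit mass at $(\text{root},0)$. To pass to the next depth, replace an atom of weight $\alpha$ at $(v,x)$ by the image of $\alpha\lambda$ under
$$X\mapsto\Big(v',\ x+\sum_{c\text{ child of }v}X(c)\mathbf 1_c\Big),$$
where $v'$ is the first child of $v$ with $X(v')=1-\frac1J$.

Let $\nu_i$ be the $x$-marginal at depth $i$, convolved with $\nu_0$. The atoms at depth $i$ have total weight $1$ and total absolute weight at most $(1+\tau)^i$.

The noise on the children of any node $v$ is a convolution factor of $\nu_0$. Apply Lemma 7 at the frequency $(\omega^\top\mathbf 1_c)_c$. It shows that replacing an atom of weight $\alpha$ changes $\hat\nu_i(\omega)$ by at most $|\alpha|(1+\tau)2^{-D}$. Summing over atoms and depths gives
$$\sup_\omega|\hat\nu_k(\omega)-\hat\nu_0(\omega)|\le k(1+\tau)^k2^{-D}.\tag{2}$$

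Next consider a final atom $(a,x)$ and a leaf $a'$, and write $\ell=\ell(a,a')$. Each of the first $\ell$ steps adds $1-\frac1J$ to $x(a')$. The next step, if there is one, adds a number in $[-\frac1J,1-\frac1J]$. Later steps add nothing. Thus $x(a')\in[\ell-k/J,\ell+1]$. Since $1/J\le\sigma$, every $\xi$ in the support of $\nu_k$ has a leaf $a$ with
$$\big|\xi(a')-\ell(a,a')-\tfrac12\big|\le\tfrac12+2k\sigma\quad\text{for all }a'.\tag{3}$$

Define the linear map $E$ by $E(\xi,\xi')(a,b)=g(\xi(a)-\xi'(b))$. By (3), each point in the support of $E_*(\nu_k\otimes\nu_0)$ is within $g(\frac12+3k\sigma)\le\frac g2+r$ of some $x_a^+$ in $\ell_\infty$. The same holds for $E_*(\nu_0\otimes\nu_k)$ and the points $x_b^-$.

Convolve these two measures with the uniform distribution on $Q(0,r)$ to obtain $\psi_+$ and $\psi_-$. They are supported on $K_+$ and $K_-$. Compare each with the same construction applied to $\nu_0\otimes\nu_0$. Then (2) and the triangle inequality give the Fourier bound. ∎

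### B.3 Proof of Proposition 2

We repeatedly use the following fact.

**Lemma 8.** Let $q$ be a nonzero affine function on a cube $Q$ of dimension at most $d$, in any orientation. Then $|q|\le\alpha\sup_Q|q|$ holds on at most a $4d\alpha$ fraction of $Q$.

*Proof.* Normalize so that each coordinate ranges over $[-1,1]$, and $q=q_0+\sum_jq_jz_j$ has $|q_0|+\sum_j|q_j|=1$. If some $j\ge1$ has $|q_j|\ge1/(4d)$, integrate along coordinate $j$. Otherwise $|q|>1/2$ everywhere. In that case the set is empty for $\alpha\le1/2$, and the bound is trivial for $\alpha>1/2$. ∎

*Proof of Proposition 2.* Write $X\lesssim Y$ if $X\le(2md/r)^CY$ for an absolute constant $C$. Taking $P$ large makes $\theta$ smaller than any fixed negative power of $2md/r$.

**Step 1: clustering the units.** Since $[x]_+=(x+|x|)/2$, we may write $f$ as an affine function plus at most $m$ terms $c_l|h_l|$, where $h_l(z)=w_l^\top z+\beta_l$ and $\|w_l\|_2=1$.

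Join $l$ and $l'$ if $\|(w_l,\beta_l)\mp(w_{l'},\beta_{l'})\|_2\le\theta$ for some choice of sign. Call the connected components *clusters*. A cluster is *active* if the hyperplane of one of its members meets $K$.

The hyperplanes in inactive clusters miss $\operatorname{conv}K$. On $K$, those units and the affine part of $f$ therefore sum to one affine function $A_0$.

In each active cluster $\mathcal C$, choose a member $h_{\mathcal C}$ that vanishes at a point $z_{\mathcal C}\in K$. Denote its normal by $w_{\mathcal C}$. Flip signs along a spanning tree so that the parameters of every member are within $m\theta$ of those of $h_{\mathcal C}$. Then, for $l\in\mathcal C$,
$$|h_l-h_{\mathcal C}|\le\theta_0:=4m\sqrt d\,\theta\quad\text{on }[-3,3]^d.$$
Put $A_{\mathcal C}=\sum_{l\in\mathcal C}c_lh_l$, and define
$$F=A_0+\sum_{\mathcal C\text{ active}}A_{\mathcal C}\operatorname{clip}_{[-1,1]}(h_{\mathcal C}/\theta_0).$$
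At points of $K$ with $|h_{\mathcal C}|>\theta_0$, all members of $\mathcal C$ have the sign of $h_{\mathcal C}$. Hence $F=f$ on $K$ outside the slabs $\{|h_{\mathcal C}|\le\theta_0\}$. This is property 3.

**Step 2: isolating a cluster on a line.** Fix an active cluster $\mathcal C$. Let $Q_{\mathcal C}$ be a $(d-1)$-dimensional cube in $\{h_{\mathcal C}=0\}$ with center $z_{\mathcal C}$ and radius $r'=r/(2\sqrt d)$. For $z\in Q_{\mathcal C}$, the function $f_z(x)=f(z+xw_{\mathcal C})$ satisfies $|f_z(x)|\le2$ for $|x|\le r/2$.

For $l\in\mathcal C$ we have $w_l^\top w_{\mathcal C}\ge\frac12$. The unit's breakpoint on this line is
$$x_l(z)=-h_l(z)/(w_l^\top w_{\mathcal C}),\qquad|x_l(z)|\le2\theta_0.$$
Let $y_l(z)=z+x_l(z)w_{\mathcal C}$. The inverse of the affine map $y_l$ is an orthogonal projection. So $y_l(Q_{\mathcal C})$ contains the Euclidean ball of radius $r'$ in $\{h_l=0\}$ around $y_l(z_{\mathcal C})$, a point of norm at most $3\sqrt d$.

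Let $l'\notin\mathcal C$, and set $\alpha=\sup_{Q_{\mathcal C}}|h_{l'}\circ y_l|$. The component of $w_{l'}$ orthogonal to $w_l$ has norm at most $\alpha/r'$. For a suitable sign, therefore, $\|w_{l'}\mp w_l\|_2\le2\alpha/r'$. Evaluating $h_{l'}\mp h_l$ at $y_l(z_{\mathcal C})$ then gives $|\beta_{l'}\mp\beta_l|\le\alpha+6\sqrt d\,\alpha/r'$. Since $l$ and $l'$ are not joined, it follows that $\theta\lesssim\alpha$.

Apply Lemma 8 and a union bound over the pairs $(l,l')$. We obtain a number $\theta_1$ with $\theta\lesssim\theta_1\le\theta$ such that at least half of the points $z\in Q_{\mathcal C}$ satisfy
$$|h_{l'}(y_l(z))|>\theta_1\quad\text{for all }l\in\mathcal C,\ l'\notin\mathcal C.$$
For such $z$, no unit outside $\mathcal C$ has a breakpoint within $\theta_1$ of any $x_l(z)$.

**Step 3: bounding the cluster.** Fix such a $z$. Take a smooth function $\chi$ that equals $1$ at every $x_l(z)$, $l\in\mathcal C$, is supported within $\theta_1$ of these points, and has $|\chi^{(j)}|=O(\theta_1^{-j})$ for $j=1,2$. One obtains it by mollifying the indicator of their $\theta_1/2$-neighborhood. Its support has measure at most $2m\theta_1$ and lies in $|x|\le2\theta_0+\theta_1\le r/2$.

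On this support, the distributional derivative $f_z''$ consists of the point masses $2c_lw_l^\top w_{\mathcal C}$ at $x_l(z)$, for $l\in\mathcal C$. Consequently,
$$2w_{\mathcal C}^\top\nabla A_{\mathcal C}=\int\chi''f_z\,dx,\qquad-2A_{\mathcal C}(z)=\int(x\chi)''f_z\,dx.$$
Since $|f_z|\le2$, the first integral is $O(m/\theta_1)\lesssim1/\theta$. The second is $O(m(1+\theta_0/\theta_1))\lesssim1$.

The second bound holds on half of $Q_{\mathcal C}$, so Lemma 8 gives $\sup_{Q_{\mathcal C}}|A_{\mathcal C}|\lesssim1$. The component of $\nabla A_{\mathcal C}$ orthogonal to $w_{\mathcal C}$ therefore has norm $\lesssim1$. Altogether,
$$\|\nabla A_{\mathcal C}\|_2\lesssim1/\theta,\qquad|A_{\mathcal C}|\lesssim1+|h_{\mathcal C}|/\theta\quad\text{on }[-2,2]^d.\tag{4}$$

**Step 4: bounding $F$.** Let $\theta_2=8md\,\theta_0\le r$. On a cube of radius at least $\theta_2$ we have $\sup|h_{\mathcal C}|\ge\theta_2$. By Lemma 8, the slabs fill at most half of such a cube.

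Take a cube of radius $r$ in $K$. On at least half of it $F=f$, and there (4) gives $|A_0|\lesssim1/\theta$. By Lemma 8, all coefficients of $A_0$ are $\lesssim1/\theta$ in absolute value.

Lemma 1, applied to the coordinate functions and to the clipped ridge functions, now gives $\|F\|_K\lesssim1/\theta^2$. This is property 1.

By (4), $|A_{\mathcal C}|\lesssim1$ on the slab where its clipping factor varies. So $F$ has Lipschitz constant $\lesssim1/\theta$ on $[-2,2]^d$. Every point of $K$ lies in a cube of radius $\theta_2\lesssim\theta$ contained in $K$, and that cube has a point where $|F|=|f|\le2$. Hence $|F|\lesssim1$ on $K$, which is property 2. ∎

### B.4 Proof of Theorem 1

Set $n=\lfloor(rN/4)^{1/k}/J\rfloor$. Since $J\le163k^2/r^2$,
$$n+1\ge\frac{r^3N^{1/k}}{652\,k^2}.\tag{5}$$
If $n=0$, then (5) makes the theorem trivial for a large enough $C_\varepsilon$. Otherwise, the dataset of Section 4.1 has at most $N$ points, and $k\le d\le N^2$.

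Let $f$ be a network of width $m\ge1$ that $(\rho,\varepsilon)$-memorizes it. Take $\tau=(1-\varepsilon)/(4k)$. Then $(1+\tau)^k\le1+\frac{1-\varepsilon}2$, and so $\varepsilon(1+\tau)^k\le\frac{1+\varepsilon}2$. The measures of Proposition 1 have total mass $1$, which gives
$$\int f\,d(\psi_+-\psi_-)\ge2-2\varepsilon(1+\tau)^k\ge1-\varepsilon.$$

Let $F$ be given by Proposition 2. By Lemma 8, a slab of width $P\theta$ fills at most a $2dP\theta/r$ fraction of any cube of radius $r$. The convolution structure of $\psi_\pm$ therefore gives
$$\int|f-F|\,d|\psi_\pm|\lesssim\theta.$$
By Fubini's theorem and Proposition 1,
$$\Big|\int F\,d(\psi_+-\psi_-)\Big|\le\|F\|_K\sup_\omega|\hat\psi_+-\hat\psi_-|\lesssim2^{-D}/\theta^2.$$

Thus, for some $P'=(2md/r)^{O(1)}$ and all $\theta\in(0,1/P']$,
$$1-\varepsilon\le P'\big(\theta+2^{-D}/\theta^2\big).$$
Choosing $\theta=(1-\varepsilon)/(2P')$ yields $2^D\le(2P'/(1-\varepsilon))^3$. By (5), $D\ge c_\varepsilon'(r/k)^{3/2}N^{1/(2k)}-2$ for some $c_\varepsilon'>0$. Taking logarithms and using $d\le N^2$ proves the theorem. ∎

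## C Proofs of Results in Section 5

### C.1 Proof of Lemma 4

By symmetry, suppose that $t$ lies in the cube of a positive point $a^*$. By (1), $p_{a^*}\ge1$ throughout the game, so $Z_+\ge1$.

Weights never increase. Drawing column $b$ sets $p_a$ to zero whenever $t_{ab}\le0$. Drawing row $a$ sets $q_b$ to zero whenever $t_{ab}\ge0$.

Condition on a state with $Z_-\ge\kappa^2$. Both numbers $\alpha_\pm=Z_\pm/(1+Z_\pm)$ are then at least $\kappa^2/2$. Let $\vartheta$ be the probability that $t_{ab}\le0$ for independent $a\sim p/Z_+$ and $b\sim q/Z_-$. The totals after the next round satisfy
$$\mathbb EZ_+'\le(1-\alpha_-\vartheta)Z_+,\qquad\mathbb EZ_-'\le\big(1-\alpha_+(1-\vartheta)\big)Z_-.$$
The total $Z_+'$ depends only on the column draw, and $Z_-'$ only on the row draw. By independence,
$$\mathbb E[Z_+'Z_-']\le e^{-\kappa^2/2}Z_+Z_-.$$

Since $Z_-$ never increases, the expectation of $Z_+Z_-\mathbb 1\{Z_-\ge\kappa^2\}$ shrinks by a factor $e^{-\kappa^2/2}$ in every round. Its initial value is at most $(kN)^2\le N^4$, because $\delta\ge1/N$ forces $k\le N$. After $H$ rounds,
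$$\Pr[Z_-\ge\kappa^2]\le N^4e^{-\kappa^2H/2}/\kappa^2\le\kappa.$$

The quantity averaged in $\Phi$ always lies in $[-1,1]$. It is at least $1-2\kappa$ when $Z_-<\kappa^2$. Hence $1\ge\Phi(t)\ge1-4\kappa=1-\varepsilon/3$. ∎

### C.2 Proof of Lemma 5

If $|x-x'|\le s$, $l\ge2$ and $\varphi_l(x)>0$, then $\varphi_{l-1}(x')=1$. Fix $\mathcal A$ and $\mathcal B$. For $t,t'\in Q$, it follows that $p_a(t)\le R^{1-k}+Rp_a(t')$, and likewise for $q_b$. Since $NR^{1-k}=R$,
$$Z_\pm(t)\le R+RZ_\pm(t').$$
Let $Z$ be either total, let $c\in\{\kappa,1\}$, and put $z_0=\min_Q(c+Z)\ge\kappa$. Then
$$(c+Z)/z_0\in[1,M]\ \text{ on }Q,\qquad M=2R/\kappa.$$

Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and define
$$v(x)=\frac1x\left(1-\mathsf T_D\Big(\frac{M+1-2x}{M-1}\Big)\Big/\mathsf T_D\Big(\frac{M+1}{M-1}\Big)\right).$$
This is a polynomial of degree $D-1$, and the absolute values of its coefficients sum to $2^{O(D)}$. On $[1,M]$ it satisfies $|xv(x)-1|\le2e^{-2D/\sqrt M}$. Thus $v((c+Z)/z_0)/z_0$ approximates $1/(c+Z)$ on $Q$ with relative error at most $\eta_1$, for some $D=O(\sqrt R\log(2/\eta_1))$.

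Expand $\Phi$ over the at most $(N+1)^{2H}$ histories of the game, and over the two terms in its definition. Each summand is $\pm\kappa$ times a product of at most $2H$ weights and $2H+1$ reciprocals $1/(c+Z)$. The absolute values of the summands add up to at most $2$.

Let $G$ be obtained by replacing every reciprocal by its approximation. On $Q$,
$$|\Phi-G|\le2\big((1+\eta_1)^{2H+1}-1\big).$$
This is at most $\eta$ when $\eta_1$ is a small constant times $\eta/H$. We may therefore take $D=O(\sqrt R\log^2N)$.

It remains to bound $\|G\|_*$, using submultiplicativity and $H=O(\log N)$. Each weight and each total has norm at most $NkL_0^H=\exp(O(\log^2N))$. Each approximate reciprocal therefore has norm at most $\exp(O(\sqrt R\log^4N))$. Each summand has $O(\log N)$ factors, and there are $\exp(O(\log^2N))$ summands. Hence $\|G\|_*\le\exp(O(\sqrt R\log^5N))$. ∎

### C.3 Proof of Proposition 3

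We prove a stronger claim by induction on $j$. For every family of fewer than $2^j$ data cubes and every clipping map $\pi$, the function $S=\Phi\circ\pi$ is within $\eta(5d')^j$, on the union of the family, of some $F$ with $\|F\|_*\le B(5d'L_0)^j$.

For an empty family, and so for $j=0$, take $F=0$.

Otherwise, for each coordinate $e$, let $\mu_e$ be a median of that coordinate over the centers in the family. Clipping to the cube $Q(\mu,\rho+\delta)$ is a composition of $2d'$ one-sided clips, each acting on one coordinate. Let $\pi_i$ be the composition of the first $i$ of them, with $\pi_0$ the identity. Then
$$S=S\circ\pi_{2d'}+\sum_{i=1}^{2d'}\big(S\circ\pi_{i-1}-S\circ\pi_i\big).\tag{6}$$

The image of $\pi\circ\pi_{2d'}$ lies in a cube of side $s$. Let $G$ approximate $\Phi$ on that cube. Then $G\circ\pi\circ\pi_{2d'}$ is within $\eta$ of the first term of (6) everywhere, and its norm is at most $B$.

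Suppose that the $i$th clip bounds coordinate $e$ from above. The other case is symmetric. The $i$th difference in (6) vanishes unless $t_e>\mu_e+\rho+\delta$. It is therefore unchanged when multiplied by
$$\chi_i(t)=\operatorname{clip}_{[0,1]}\big((t_e-\mu_e-\rho)/\delta\big).$$

This factor vanishes on every data cube whose center has $e$th coordinate at most $\mu_e$. Fewer than $2^{j-1}$ cubes of the family remain. On these cubes, the induction hypothesis supplies approximations $F_i$ of $S\circ\pi_{i-1}$ and $F_i'$ of $S\circ\pi_i$. Set
$$F=G\circ\pi\circ\pi_{2d'}+\sum_{i=1}^{2d'}\chi_i\,(F_i-F_i').$$
Its error on the family is at most $\eta+4d'\eta(5d')^{j-1}\le\eta(5d')^j$. Its norm is at most $B+4d'L_0B(5d'L_0)^{j-1}\le B(5d'L_0)^j$. ∎

### C.4 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* A dataset with only one label is fitted by a constant. Otherwise, take $j=\lfloor\log_2N\rfloor+1$ and $\eta=\frac\varepsilon3(5d')^{-j}$.

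Lemmas 4 and 5 and Proposition 3 give a function $F$ that is within $2\varepsilon/3$ of the labels on $U$ and satisfies
$$\|F\|_U\le\exp\big(O(N^{1/(2k)}\log^5N)\big).$$
Apply Lemma 2 with tolerance $\varepsilon/3$. Composing the resulting network with the affine map $z\mapsto t(z)$ does not change its width. ∎

*Proof of Corollary 2.* The function $W$ is nondecreasing in $\rho$. At $\rho=1/(2k)$, we have $r\ge1/(24k^2)$ in Theorem 1 and $\delta=1/(6k^2)$ in Theorem 2. For a constant $A\ge1$, put $k_A=\log N/(2A\log\log N)$.

Suppose that $\rho_N\le A\log\log N/\log N$ for all large $N$. Take $k=\lfloor k_A\rfloor$. Then $\rho_N\le1/(2k)$ and $N^{1/(2k)}\le(\log N)^{2A}$, so Theorem 2 gives quasi-polynomial width.

If no such $A$ exists, then for every $A$ the reverse inequality holds for infinitely many $N$. For these $N$, take $k=\lceil k_A\rceil$. When $N$ is large, $\rho_N\ge1/(2k)$, $k\le\log N$ and $N^{1/(2k)}\ge(\log N)^{A/2}$. Theorem 1 gives
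$$\log(W+2)\ge\Omega\big((\log N)^{(A-9)/2}\big)-O(\log N).$$
Since $A$ is arbitrary, the width is not quasi-polynomial. ∎
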